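\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\Cut}{\operatorname{Cut}}

\title{Max-$k$-Cut SDP Exactness via a Scalar Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short proofs of the exactness results of Bhardwaj, Gogoi and Narayanan
for the Frieze--Jerrum relaxation of Max-$k$-Cut. These consist of a general
certificate and its two applications, to perfectly balanced and to dominating
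node features. The certificate follows from one identity. The two applications
can be proved without it: when partitions are encoded by $0/1$ matrices and
the features are read one coordinate at a time, the bound needed for balance is
the semidefinite constraint itself, and the bound needed for dominance follows
from the monotonicity of a polynomial with nonnegative coefficients. The same
argument covers a larger class of instances. For positive scalar features it is
sharp, and gives both the value of the relaxation and a necessary and sufficient
condition for exactness.
\end{abstract}

\section{Introduction}

In the \emph{Max-$k$-Cut} problem we are given integers $2\le k<n$ and a graph
$G$ on $[n]=\{1,\ldots,n\}$ with real edge weights $w_{ij}$. We must split the
vertices into $k$ parts, possibly empty, so that as much weight as possible
runs between different parts. The standard upper bound on the optimum is the
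semidefinite relaxation of Frieze and Jerrum~\cite{FJ}, which extends the
Max-Cut relaxation of Goemans and Williamson~\cite{GW}. The relaxation is
\emph{exact} on $G$ when some partition attains this bound.

Bhardwaj, Gogoi and Narayanan~\cite{BGN} studied exactness for weights of the
form
\[
w_{ij}=f_i^\top f_j \qquad (i\ne j),
\]
where $f_i\in\R^r$ is the \emph{feature vector} of vertex $i$. Their main
result has three parts. The first is a normal-cone certificate, valid for any
weights \cite[Theorem~4]{BGN}. The other two assert exactness when the features
can be split into $k$ groups with equal sums \cite[Proposition~6]{BGN}, and
when the features are nonnegative and each of $k-1$ chosen ones dominates the
sum of those not chosen \cite[Proposition~7]{BGN}. Both assertions are proved
there by constructing a certificate. We know of no other published proof of
them for general $k$.

\subsection{Our Contributions}

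In Section~\ref{sec:exact} we prove all three statements, with no added
hypotheses and without appeal to any cited result. For the certificate, the
mechanism is weak duality, as it is in~\cite{BGN}, and the gain is only one of
economy: we write the duality gap as a single identity. The substantial
simplification is in the two feature regimes, which no longer depend on the
certificate. We compare objective values directly, one feature coordinate at a
time, using the one-line inequality of Lemma~\ref{lem:cap}. This removes the
normal-cone lemma, the verification of complementary slackness, the case
analysis comparing two Gram matrices, and the construction of the multipliers.

The direct argument also proves more. It allows any number of large vertices
between $0$ and $k-1$. In Section~\ref{sec:rank1}, which is not needed for the
results of~\cite{BGN}, we show that for positive scalar features it accounts
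for every exact instance.

\section{Preliminaries and Notation}

\subsection{The Frieze--Jerrum SDP relaxation}

The relaxation maximizes
\[
\val(X)=\frac{k-1}{k}\sum_{i<j}w_{ij}(1-X_{ij})
\]
over the set $\mathcal L_{n,k}$ of real symmetric matrices $X\succeq0$ with
$X_{ii}=1$ and $X_{ij}\ge-1/(k-1)$. The \emph{partition matrix} $Z$ of a
partition $\cA=(A_1,\ldots,A_k)$ has $Z_{ij}=1$ when $i$ and $j$ share a part,
and $Z_{ij}=-1/(k-1)$ when they do not.

We also use the equivalent form of the relaxation given by van Dam and
Sotirov~\cite[Section~2]{vDS}. Let $\one$ be the all-ones vector and put
\begin{equation}\label{eq:change}
Y=\frac{(k-1)X+\one\one^\top}{k}.
\end{equation}
Then $\val(X)=\sum_{i<j}w_{ij}(1-Y_{ij})$, and the constraints on $X$ become
\begin{equation}\label{eq:Y}
Y_{ii}=1,\qquad Y_{ij}\ge0,\qquad
x^\top Yx\ge\frac{(\one^\top x)^2}{k}\quad\text{for all }x\in\R^n .
\end{equation}
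A symmetric matrix $Y$ satisfying \eqref{eq:Y} is called \emph{feasible}. The
substitution sends $Z$ to the $0/1$ matrix $Y^{\cA}$ that records which pairs
share a part. Writing $x(S)=\sum_{i\in S}x_i$, we have
\begin{equation}\label{eq:part}
x^\top Y^{\cA}x=\sum_{\ell=1}^k x(A_\ell)^2 ,
\end{equation}
so $Y^{\cA}$ is feasible by the Cauchy--Schwarz inequality. Also, $\val(Z)$
equals the weight $\Cut(\cA)$ of the edges between different parts. We call
$\cA$ \emph{SDP-optimal} if $\Cut(\cA)\ge\val(X)$ for all
$X\in\mathcal L_{n,k}$. The relaxation is exact if and only if such a partition
exists.

\subsection{Notations and Definitions}

Non-edges have weight zero, and $W$ is the symmetric matrix of weights, with
zero diagonal. We write $\langle B,C\rangle=\sum_{i,j}B_{ij}C_{ij}$. For $i<j$,
the matrix $E^{ij}$ has $1/2$ in positions $(i,j)$ and $(j,i)$ and zeros
elsewhere. Norms are Euclidean, and inequalities between vectors hold
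coordinatewise. A \emph{feature matrix} of $G$ is any
$F=[f_1,\ldots,f_n]\in\R^{r\times n}$ with $w_{ij}=f_i^\top f_j$ for $i\ne j$.
We regard the rows of $F$ as vectors $a\in\R^n$ and write $\sum_a$ for a sum
over the $r$ rows. Thus $w_{ij}=\sum_a a_ia_j$ for $i\neq j$.

\section{Direct Proofs of SDP Exactness}\label{sec:exact}

For $k=2$, bounds obtained from Gram representations of the weights go back to
Delorme and Poljak~\cite{DP}, and scalar features were analyzed by Laurent and
Poljak~\cite{LP}. For larger $k$, van Dam and Sotirov~\cite{vDS} found families
of unweighted graphs on which the relaxation is exact. Bhardwaj~\cite{B}
recently used sums of squares to show that recognizing exactness is strongly
NP-hard for every fixed $k\ge2$. We begin with the two sufficient conditions
introduced in~\cite{BGN}.

\begin{definition}[Perfect feature balance]
A partition $\cA$ is \emph{perfectly balanced} for $F\in\R^{r\times n}$ if the
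vector $\sum_{i\in A_\ell}f_i$ is the same for all $\ell\in[k]$.
\end{definition}

\begin{definition}[Feature dominance]
For an entrywise nonnegative $F$, a set $I$ of $k-1$ vertices is
\emph{feature-dominating} if $f_i\ge\sum_{j\notin I}f_j$ for each $i\in I$.
\end{definition}

The general certificate is the following statement, \cite[Theorem~4]{BGN}.

\begin{theorem}[Exactness certificate]\label{thm:cert}
Let $Z$ be a partition matrix, and let $C$ be the set of pairs $i<j$ with
$Z_{ij}=-1/(k-1)$. Suppose that
\[
-W=D-M-\sum_{(i,j)\in C}\lambda_{ij}E^{ij},
\]
where $D$ is diagonal, $M\succeq0$, $\langle M,Z\rangle=0$ and all
$\lambda_{ij}\ge0$. Then $Z$ is optimal for the relaxation, which is therefore
exact.
\end{theorem}

\begin{proof}
For $X\in\mathcal L_{n,k}$ the matrix $X-Z$ has zero diagonal, so
\[
\frac{2k}{k-1}\bigl(\val(Z)-\val(X)\bigr)
=\langle W,X-Z\rangle
=\langle M,X\rangle
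+\sum_{(i,j)\in C}\lambda_{ij}\Bigl(X_{ij}+\frac1{k-1}\Bigr).
\]
Every term on the right is nonnegative, since $M,X\succeq0$ and
$X_{ij}\ge-1/(k-1)$.
\end{proof}

Theorem~\ref{thm:cert} is not used again. For the feature regimes we first
reduce to a single coordinate, by extending the sum-of-squares formula for cuts
\cite[Observation~9]{BGN} to the relaxation.

\begin{observation}\label{obs:rows}
Let $F$ be a feature matrix of $G$. A partition $\cA$ is SDP-optimal if, for
every row $a$ of $F$ and every feasible $Y$,
\begin{equation}\label{eq:goal}
a^\top Ya\ \ge\ \sum_{\ell=1}^k a(A_\ell)^2 .
\end{equation}
\end{observation}

\begin{proof}
Let $X$ and $Y$ be related by \eqref{eq:change}. Since $Y-Y^{\cA}$ has zero
diagonal, \eqref{eq:part} gives
\[
\Cut(\cA)-\val(X)=\sum_{i<j}w_{ij}\bigl(Y_{ij}-Y^{\cA}_{ij}\bigr)
=\frac12\sum_a\Bigl(a^\top Ya-\sum_{\ell=1}^k a(A_\ell)^2\Bigr).\qedhere
\]
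\end{proof}

\begin{lemma}\label{lem:cap}
If $Y$ is feasible and $a,b\in\R^n$ satisfy $0\le b\le a$, then
\[
a^\top Ya\ \ge\ \frac{(\one^\top b)^2}{k}+\sum_{i=1}^n(a_i^2-b_i^2).
\]
\end{lemma}

\begin{proof}
The three conditions in \eqref{eq:Y} give
\begin{equation}\label{eq:chain}
a^\top Ya-\|a\|^2=\sum_{i\ne j}Y_{ij}a_ia_j
\ \ge\ \sum_{i\ne j}Y_{ij}b_ib_j
\ \ge\ \frac{(\one^\top b)^2}{k}-\|b\|^2 ,
\end{equation}
which is the claim.
\end{proof}

\begin{proposition}\label{prop:bal}
Let $F$ be a feature matrix of $G$, with entries of any sign. Every perfectly
balanced partition is SDP-optimal. In particular, the relaxation is exact when
one exists.
\end{proposition}

\begin{proof}
A row $a$ has the same sum $s$ on all $k$ parts. Thus \eqref{eq:goal} reads
$a^\top Ya\ge ks^2=(\one^\top a)^2/k$, which is one of the constraints
\eqref{eq:Y}.
\end{proof}

For dominance, it costs nothing to prove a more general statement. Call a
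partition \emph{level} for a nonnegative vector $a$ if every part $A_\ell$ with
$a(A_\ell)>\min_m a(A_m)$ consists of a single vertex.

\begin{proposition}\label{prop:dom}
Let $F$ be a nonnegative feature matrix of $G$. A partition that is level for
every row of $F$ is SDP-optimal. In particular, the relaxation is exact when a
feature-dominating set exists.
\end{proposition}

\begin{proof}
Fix a row $a$ and let $s=\min_m a(A_m)$. Let $H$ be the set of vertices whose
parts have sum greater than $s$; these parts are singletons. Lower $a_i$ to $s$
for each $i\in H$, and call the resulting vector $b$. Then $0\le b\le a$ and
$\one^\top b=ks$, so Lemma~\ref{lem:cap} gives
\[
a^\top Ya\ \ge\ ks^2+\sum_{i\in H}(a_i^2-s^2)=\sum_{\ell=1}^k a(A_\ell)^2 .
\]
This is \eqref{eq:goal}. If $I$ is feature-dominating, take as parts the $k-1$
singletons of $I$ and the set $[n]\setminus I$. The last part has the smallest
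sum in every row, so this partition is level for every row.
\end{proof}

This completes the proofs of Theorem~4 and Propositions~6 and~7 of~\cite{BGN}.

\begin{remark}
The idea of lowering the dominating features to the sum of the remaining ones
comes from the proof of \cite[Proposition~7]{BGN}, where it is used to define
the matrix $M$ of the certificate. In the form \eqref{eq:Y}, the nonnegativity
of $Y$ justifies the lowering at once, and no certificate has to be assembled.
Proposition~\ref{prop:dom} also reaches beyond the two regimes of~\cite{BGN}.
For $k=3$, the scalar features $(5,1,1,1,1)$ admit neither a perfectly balanced
partition nor a feature-dominating set, but the split $5\mid 1,1\mid 1,1$ is
level.
\end{remark}

\section{Sharpness for Rank-1 Feature Graphs}\label{sec:rank1}

We now show that, for one positive feature coordinate, Lemma~\ref{lem:cap}
gives away nothing. For the case $k=2$, see~\cite{LP}. We use two classical
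facts. The first is the Schur product theorem: an entrywise product of positive
semidefinite matrices is positive semidefinite. The second is a special case of
Horn's theorem~\cite{Horn} (see also \cite[Corollary~3.4]{Arg}): if
$\pi\in[0,1]^n$ has an integer sum, then there is a real symmetric matrix $K$
with $K^2=K$ and diagonal $\pi$.

The optimal matrix below is borrowed from frame theory. Casazza, Fickus,
Kova\v{c}evi\'c, Leon and Tremain~\cite{CFKLT} minimized the frame potential of
vectors with prescribed lengths. In our notation, this is the minimization of
$a^\top Ya$ over the matrices $Y_{ij}=(u_i^\top u_j)^2$ with unit vectors
$u_i\in\R^k$. In their minimizers the longest vectors are orthogonal to all the
others, and the rest form a tight frame of the remaining subspace.
Lemma~\ref{lem:cap} shows that such a configuration is optimal among all
feasible $Y$.

\begin{proposition}\label{prop:rank1}
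Let $w_{ij}=a_ia_j$ with all $a_i>0$, and choose $\tau>0$ such that
$\sum_i\min(a_i,\tau)=k\tau$. The optimal value of the relaxation is
\[
\frac12\Bigl((\one^\top a)^2-k\tau^2-\sum_{i:\,a_i>\tau}(a_i^2-\tau^2)\Bigr).
\]
Moreover, a partition is SDP-optimal if and only if it is level for $a$. Hence
the relaxation is exact if and only if $a$ has a level partition.
\end{proposition}

\begin{proof}
A suitable $\tau$ exists because $\sum_i\min(a_i/\tau,1)$ is continuous in
$\tau$, equals $n>k$ for small $\tau$, and tends to $0$ as $\tau\to\infty$. Put
$b_i=\min(a_i,\tau)$. The objective equals
$\frac12((\one^\top a)^2-a^\top Ya)$, so the stated value is an upper bound by
Lemma~\ref{lem:cap}. A feasible $Y$ attains it precisely when both inequalities
in \eqref{eq:chain} are equalities. Since $a$ and $b$ are positive, this means
that
\begin{equation}\label{eq:eq}
Y_{ij}=0\ \text{ whenever } a_i>\tau \text{ and } j\ne i,
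\qquad\text{and}\qquad b^\top Yb=k\tau^2 .
\end{equation}

To construct such a $Y$, let $\pi=b/\tau$. Its entries lie in $(0,1]$ and sum
to $k$. Take $K$ from Horn's theorem and set
\[
Y_{ij}=\frac{K_{ij}^2}{\pi_i\pi_j}.
\]
This matrix is nonnegative, has unit diagonal, and is positive semidefinite by
the Schur product theorem. From $K^2=K$ we get $\sum_jK_{ij}^2=\pi_i$. Hence
$Y\pi=\one$ and $\pi^\top Y\pi=k$. The Cauchy--Schwarz inequality for $Y$ now
gives
\[
(\one^\top x)^2=(\pi^\top Yx)^2\le k\,x^\top Yx\qquad(x\in\R^n),
\]
so $Y$ is feasible. If $a_i>\tau$, then $\pi_i=1$ and
$\sum_{j\ne i}K_{ij}^2=\pi_i-\pi_i^2=0$. Also
$b^\top Yb=\tau^2\pi^\top Y\pi=k\tau^2$. Thus \eqref{eq:eq} holds, which proves
the formula.

Level partitions are SDP-optimal by Proposition~\ref{prop:dom}. Conversely, let
$\cA$ be SDP-optimal, so that $Y^{\cA}$ satisfies \eqref{eq:eq}. The $k$
numbers $b(A_\ell)$ have sum $k\tau$ and, by \eqref{eq:part}, sum of squares
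$k\tau^2$. They therefore all equal $\tau$, and $a(A_\ell)\ge\tau$ for every
$\ell$. A part with $a(A_\ell)>\tau$ contains a vertex with $a_i>\tau$, and by
\eqref{eq:eq} it contains no other vertex. Hence $\cA$ is level.
\end{proof}

\section{Concluding Remarks}

Exactness under balance and under dominance rests on two properties of a
feasible matrix $Y$: its entries are nonnegative, and it obeys the
Cauchy--Schwarz bound satisfied by every partition into $k$ parts. The second
property is needed for only one vector per feature coordinate.

The authors of~\cite{BGN} ask for a characterization of exactness in terms of
the features. Proposition~\ref{prop:rank1} provides one for positive scalar
features. It does not address scalar features of mixed sign. Nor does it
address $r\ge2$, where a partition need only minimize the sum
$\sum_a a^\top Ya$, and not each term separately.

\end{document}
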